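\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\bit}{bit}

\title{Sharp Generalization Bounds for Decentralized\\Flocking Controllers Trained with DAgger}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural network controllers for swarms are commonly trained with Dataset Aggregation (DAgger), in which the controller helps to generate its own training data. The generalization bound of Transue and Wang for these controllers needs independent samples and does not apply to DAgger. We remove the independence assumption and determine the worst-case cost of this feedback. Consider a controller with $P$ parameters, $s\ge6$ nonlinear layers of width $d$, and weight norms at most $B$, trained on $m$ rollouts gathered over $E$ epochs. Let $\kappa$ bound the densities of the visited distributions relative to a common distribution. Over a wide range of parameters, the worst-case generalization gap has order
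\[
\min\Big\{1,\ \sqrt{\tfrac{P}{m}\min\{s\ln B,\ Es\ln d,\ s\ln d+\ln\kappa\}}\Big\}.
\]
This holds with or without rotation equivariance. The lower bound is attained by the trained controller itself. The upper bound holds at every depth, and for independent samples it sharpens the bound of Transue and Wang.
\end{abstract}

\section{Introduction}

A decentralized flocking controller steers each agent of a swarm using only what the agent hears from its neighbors. Tolstaya et al.\ \cite{tolstaya} learn such a controller, the time-delayed aggregation graph neural network (TDAGNN), by imitating the centralized controller of Tanner et al.\ \cite{tanner}. Transue and Wang \cite{tw} give a rotation equivariant version, ETDAGNN. Both works train with DAgger \cite{ross}: in each epoch the current controller takes part in steering a simulated flock, the expert labels the visited states, and the controller is fitted to the aggregated data.

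This feedback raises three questions. (1) Is the training risk still a good estimate of the expected risk? (2) How does the error of that estimate grow with the number of epochs? (3) What stops the growth?

Transue and Wang point out that their analysis cannot answer question (1). They replace DAgger by fast-forward behavior cloning, which produces independent samples, and adapt the argument of Karczewski et al.\ \cite{karczewski}. For $L$ layers, weight matrices $W_l$ of dimension at most $\bar d$, $K$-Lipschitz activations, data bounded by $\beta$, and loss scale $C$, their bound on the generalization gap at confidence $1-\delta$ is
\begin{equation}\label{eq:tw}
\frac8m+\frac{48\bar d}{\sqrt m}\sqrt{(3L+1)\ln\big(10L\beta K^L\sqrt{\bar dmC}\big)+(2L+3)\sum_{l=1}^L\ln^+\|W_l\|_F}+3\sqrt{\frac{\ln(2/\delta)}{2m}},
\end{equation}
where $\ln^+x=\ln\max\{1,x\}$.

Much more is known about independent samples. Long and Sedghi \cite{long} obtain parameter-counting bounds without the factor $\ln m$. Karpinski and Macintyre \cite{km} give a norm-free bound for sigmoidal networks, with a complexity quadratic in both the number of parameters and the number of units. Width-free bounds, from Golowich et al.\ \cite{grs} to the recent one of Shamir \cite{shamir}, scale with a product of the layer norms. None of these covers DAgger.

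For dependent samples, Li et al.\ \cite{markov} study equivariant networks on Markov data. In DAgger, however, the sampling distribution depends on the entire training history. Ross et al.\ \cite{ross} control the losses of the successive iterates by a martingale argument, which does not cover a controller evaluated on the data used to fit it. Rakhlin et al.\ \cite{rst} develop uniform martingale laws for general classes, and Doron-Arad et al.\ \cite{dmm} study the online complexity of norm-bounded ReLU networks. Haghtalab et al.\ \cite{hrs} and Block et al.\ \cite{block} treat adaptively chosen distributions with densities at most $\kappa$. For a class of VC dimension $V$, their rate is $\sqrt{V\ln\kappa/m}$ up to further logarithmic factors. These works supply tools for question (1). We are not aware of one that answers questions (2) and (3) for neural controllers.

\section{Our contributions}

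\begin{itemize}
\item We prove a generalization bound for TDAGNN and ETDAGNN under DAgger with any training rule (Theorem~\ref{thm:upper}). It needs no mixing condition, no continuity of the dynamics, and no bound on the data in advance. For independent samples and $C\ge1$, it is at most a constant multiple of \eqref{eq:tw}, and it can be arbitrarily smaller.

\item We prove a matching lower bound (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). In the worst case, each epoch adds the full statistical complexity of the controller, until either the weight norms or the density bound $\kappa$ stops the growth. The gap is attained by the output of a training rule that fits the aggregated data after every epoch.

\item We show that a density bound $\kappa$ costs only an additive $\ln\kappa$ per parameter. This term is not multiplied by the depth, and no factor $\ln m$ appears.
\end{itemize}

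\subsection{Organization}
Section~\ref{sec:bg} describes the controllers and the training protocol. Section~\ref{sec:main} states the upper and lower bounds and discusses their consequences. The proofs are in the appendix.

\section{Background}\label{sec:bg}

We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. The value of $c$ may change between occurrences.

\subsection{Controllers and loss function}
Every agent applies the same network to its own matrix $H$ of aggregated messages. As in \cite{tw}, we write the convolutional layers as matrix multiplications. A channel is a vector in $\R^q$, and there are two families of controllers:
\begin{itemize}
\item \textbf{Non-equivariant ($q=1$):} the activation is $\sigma(u)=\tanh u$, and layers have biases.
\item \textbf{Equivariant ($q=2$):} the activation is $\sigma(u)=u\tanh\|u\|$, and there are no biases.
\end{itemize}
In both cases $\|\sigma(u)\|\le\|u\|$, and the Lipschitz constant $K$ of $\sigma$ lies in $[1,3/2]$. For $H\in\R^{q\times n}$, the controller computes
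\[
Z_0=H,\qquad Z_l=\sigma(\hat Z_{l-1}W_l)\quad(1\le l\le s),\qquad f_\theta(H)=\hat Z_sW_{s+1}\in\R^2.
\]
Here $\sigma$ acts on each column. If $q=1$, then $\hat Z$ is $Z$ with a $1$ appended; if $q=2$, then $\hat Z=Z$. The $s\ge1$ hidden layers have at most $d$ channels each.

This covers all four controllers of \cite{tw}. TDAGNN has $s=L-1$. The other three have $s=1$ after their consecutive linear layers are multiplied together, which does not increase $\sum_l\ln^+\|W_l\|_F$. ETDAGNN first applies a fixed bijection to its input that does not increase norms; we take $H$ to be the result.

A \emph{tuple} $z=(H_i,a_i)_{i=1}^N$ lists the input and the expert's acceleration for each of $N$ agents. We use the loss of \cite{tw},
\[
\ell_\theta(z)=\min\Big\{1,\ \frac1C\Big(b^2+\frac1N\sum_{i=1}^N\|a_i-f_\theta(H_i)\|^2\Big)\Big\},
\]
where $C>0$ is fixed, $b\in[0,\sqrt C]$, and $\theta=(W_1,\dots,W_{s+1},b)$. Let $P$ be the number of entries of $\theta$, so that $P\le L\bar d^2+1$.

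\subsection{Imitation learning with DAgger}
A \emph{rollout} is the sequence of $T$ tuples recorded in one simulation. It starts from a freshly drawn initial state, and at each step a coin decides whether the expert or the current controller acts. The controller is updated between epochs. Our upper bound uses only the following structure.

\begin{definition}[DAgger run]\label{def:run}
A run has $E$ epochs with $M$ rollouts each, and $m=EM$. Conditionally on everything that happened before epoch $e$, the $M$ rollouts of that epoch are independent and identically distributed. The conditional law of a uniformly chosen tuple of one of them is denoted by $\nu_e$.
\end{definition}

The laws $\nu_e$ are random, and the tuples within a rollout may be arbitrarily dependent. The experiments in \cite{tw} use $M=1$. Any fixed block of consecutive epochs is again a run, so a training set that discards its oldest epochs is also covered.

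\begin{definition}[Coverage]
A run has coverage $\kappa\in[1,\infty)$ if some nonrandom probability measure $\mu$ satisfies $\nu_e\le\kappa\mu$ almost surely for all $e$. Every run has coverage $\kappa=\infty$.
\end{definition}

This is the smoothness condition of \cite{hrs,block}, known as coverability in reinforcement learning \cite{xie}. The independent samples assumed in \eqref{eq:tw} correspond to $E=T=\kappa=1$.

\section{Generalization analysis}\label{sec:main}

\subsection{Generalization gap}

\begin{definition}[Generalization gap under DAgger]
For a function $f$ of a tuple, let
\[
\gap(f)=\frac1E\sum_{e=1}^E\int f\,d\nu_e-\frac1{mT}\sum_{z\text{ recorded}}f(z).
\]
The generalization gap of $\theta$ is $\gap(\ell_\theta)$.
\end{definition}

The first term is the risk on a fresh simulation steered as in a uniformly chosen epoch. It is the population version of the objective that DAgger minimizes. For independent samples, the definition is the usual one.

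\subsection{Bounding the generalization gap}
Let $\beta$ be the maximum of $1$ and the norms $\|H_i\|_F$ observed in the run. Define
\[
\Lambda(\theta)=1+\ln(sK^s\beta)+\ln^+\frac1C+\sum_{l=1}^{s+1}\ln^+\|W_l\|_F,
\qquad
\Gamma(\theta)=s\ln\big(2ds\Lambda(\theta)\big)+\ln N.
\]

\begin{theorem}[Generalization bound under DAgger]\label{thm:upper}
For any run with coverage $\kappa$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\theta$ satisfies
\begin{equation}\label{eq:upper}
|\gap(\ell_\theta)|\lesssim\sqrt{\frac{P\min\{\Lambda(\theta),\ E\,\Gamma(\theta),\ \Gamma(\theta)+\ln\kappa\}+\ln(1/\delta)}{m}}.
\end{equation}
\end{theorem}

The first entry of the minimum already extends \eqref{eq:tw} to DAgger. It also removes $\ln(\bar dm)$ and replaces $L\bar d^2$ by $P$. The other two entries depend on the weights only through $\ln\Lambda$, so they are smaller when the weights are large and the feedback is limited.

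\subsection{Optimality of the bound}
By an \emph{environment} we mean a state space, an initial distribution, a transition map, and a map from states to the agents' inputs. The expert sees the whole state.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_1$ with the following property. Let all hidden widths equal $d\ge64$, and suppose that
\[
1\le s\le d,\qquad 7\le n\le d,\qquad 1\le C\le d,\qquad B\ge d^{c_1}.
\]
Let $q\in\{1,2\}$, $N,E,M\ge1$, $T\ge2$ and $\kappa\in[1,\infty]$ be arbitrary. Put $\gamma=s\ln d$ if $s\ge6$, and $\gamma=1$ otherwise. Then there are an environment, an expert and a training rule for which DAgger, with the expert acting with probability $1/2$, has these properties.
\begin{enumerate}
\item[(i)] The run has coverage $\kappa$. All inputs have norm at most $3$, and all expert accelerations have norm at most $2\sqrt C$.
\item[(ii)] Every controller produced has $\|W_l\|_F\le B$ for all $l$. On each input recorded so far, its output is within $\sqrt C/10$ of a most frequent expert acceleration for that input.
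\item[(iii)] The controller $\hat\theta$ produced after the last epoch satisfies
\[
\E\gap(\ell_{\hat\theta})\gtrsim\min\bigg\{1,\ \sqrt{\frac{P\min\{s\ln B,\ E\gamma,\ \gamma+\ln\kappa\}}{m}}\bigg\}.
\]
\end{enumerate}
\end{theorem}

Let $\mathcal G$ be the supremum of $\E\gap(\ell_{\hat\theta})$ over all runs with coverage $\kappa$ and inputs of norm at most $3$, and over all data-dependent choices $\hat\theta$ with weight norms at most $B$.

\begin{corollary}[Exact order]\label{cor:sharp}
Assume the hypotheses of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] If $s\ge6$, $N\le d^{a}$ and $B\le\exp(d^{a})$, then, up to factors depending only on $a$,
\[
\mathcal G\asymp\min\Big\{1,\ \sqrt{P\min\{s\ln B,\ Es\ln d,\ s\ln d+\ln\kappa\}/m}\Big\}.
\]
\item[(b)] If $E\ge\ln B$ and $\kappa\ge B^s$, then $\mathcal G\asymp\min\{1,\sqrt{Ps\ln B/m}\}$ up to absolute constants, with no further restriction on $s$, $N$ or $B$.
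\end{enumerate}
\end{corollary}

\begin{proof}
Here $\Lambda\lesssim s\ln B$. In case (a), $\Gamma$ is also at most $s\ln d$ times a constant depending on $a$. Integrate \eqref{eq:upper} over $\delta$, use $|\gap(\ell_\theta)|\le1$, and compare with Theorem~\ref{thm:lower}.
\end{proof}

For example, take $B=e^d$ with $d$ large and $\kappa=\infty$ in (a). To make the worst-case gap at most a small $\varepsilon$, behavior cloning needs order $Ps\ln d/\varepsilon^2$ rollouts. DAgger needs $\min\{E,d/\ln d\}$ times as many. Longer rollouts do not help in the worst case, since neither bound involves $T$. Part (b) includes the depths $s=1,2$ used in \cite{tw}. It shows that the sum of log-norms in \eqref{eq:tw}, which can be reduced for independent samples, cannot be reduced under DAgger.

\section{Conclusion}
Equivariant and non-equivariant flocking controllers admit a generalization bound under the algorithm actually used to train them. Within the range of Corollary~\ref{cor:sharp}(a), all three entries of the bound are optimal. Some limitations remain. For $s\le5$, the last two entries are matched only up to a factor of order $\ln(dN\Lambda)$. The environment in the lower bound is constructed for the purpose, so particular flocking dynamics may admit a smaller gap. We have not optimized constants, and the results concern imitation risk; they do not certify asymptotic flocking.

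\appendix
\section{Proofs}

\subsection{Preliminaries}
We write $\cN(\cF,\varepsilon,\varrho)$ for the covering number of $\cF$ at radius $\varepsilon$ in a pseudometric $\varrho$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The loss is continuous in $\theta$, so the suprema below are measurable. We use two standard results.

\begin{lemma}[Chaining; see {\cite[Theorem 8.1.6]{vershynin}}]\label{lem:chain}
Let $\varrho$ be a pseudometric on $\cF$ of diameter at most $D$. Suppose that a separable process $(X_f)$ satisfies $\Pr(|X_f-X_g|>t)\le2e^{-t^2/(2\varrho(f,g)^2)}$ and $\Pr(|X_f|>t)\le2e^{-t^2/(2D^2)}$ for all $f,g\in\cF$ and $t>0$. Then, for $p\ge2$,
\[
\Big\|\sup_f|X_f|\Big\|_p\lesssim\int_0^D\sqrt{\ln\cN(\cF,\varepsilon,\varrho)}\,d\varepsilon+D\sqrt p.
\]
\end{lemma}

\begin{lemma}[Sign patterns {\cite[Theorem 8.3]{ab}}]\label{lem:warren}
If $p_1,\dots,p_v$ are real polynomials of degree at most $D\ge1$ in $P$ variables, then the vector $(\one[p_j>0])_{j\le v}$ takes at most $(4eD(1+v/P))^P$ values.
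\end{lemma}

The cited bound is $2(2evD/P)^P$ for $v\ge P$. The form above follows by appending $P$ polynomials to the list.

\subsection{Covering numbers}
Fix an integer $\lambda\ge1$, and write $B_l=\max\{1,\|W_l\|_F\}$. Let $\Theta_\lambda$ be the set of $\theta$ with
\[
sK^s\max\{1,1/C\}\prod_{l=1}^{s+1}B_l\le e^\lambda.
\]
Let $\chi(z)=\one[\max_i\|H_i\|_F\le e^\lambda]$, and put
\[
\cF_\lambda=\{\chi\ell_\theta:\theta\in\Theta_\lambda\}\cup\{1-\chi\},\qquad\Gamma_\lambda=s\ln(2ds\lambda)+\ln N.
\]
For $\theta\in\Theta_\lambda$ and $\|H\|_F\le e^\lambda$, the recursion $\|\hat Z_l\|_F\le1+B_l\|\hat Z_{l-1}\|_F$ gives
\begin{equation}\label{eq:hidden}
\|\hat Z_l\|_F\le(l+2)e^\lambda\prod_{j\le l}B_j\le3e^{2\lambda}\qquad(0\le l\le s).
\end{equation}
The map $t\mapsto\min\{1,t^2\}$ is $2$-Lipschitz. Hence changing every agent's output by at most $t\sqrt C$ changes the loss by at most $2t$.

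\begin{lemma}[Uniform cover]\label{lem:sup}
For $0<\varepsilon\le1$, $\ln\cN(\cF_\lambda,\varepsilon,\|\cdot\|_\infty)\lesssim P(\lambda+\ln(1/\varepsilon))$.
\end{lemma}

\begin{proof}
We cover the parameters, as in \cite{long,tw}. Let $\theta\in\Theta_\lambda$, and suppose that $\|W_l'-W_l\|_F\le\eta\le1/(s+1)$ for all $l$. The products in \eqref{eq:hidden} grow by a factor of at most $e$, so $\|\hat Z_l'\|_F\le9e^{2\lambda}$. Therefore
\[
\|Z_l-Z_l'\|_F\le K\big(B_l\|Z_{l-1}-Z'_{l-1}\|_F+9\eta e^{2\lambda}\big).
\]
The outputs differ by at most $9\eta e^{2\lambda}(s+1)K^s\prod_lB_l\le18\eta e^{3\lambda}\sqrt C$. Take $\eta=\varepsilon e^{-3\lambda}/72$, which is at most $1/(s+1)$ because $s\le e^\lambda$. Each $W_l$ lies in a ball of radius $e^\lambda$. Cover these balls at radius $\eta$, and cover the values $b^2/C\in[0,1]$ at radius $\varepsilon/2$. This uses at most $(3e^\lambda/\eta)^P$ points.
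\end{proof}

For a smaller cover in $L^2$, we approximate the activation by a rational map and then count sign patterns, as Goldberg and Jerrum \cite{gj} do for algebraically defined classes. The approximation combines a Taylor polynomial with Newman's construction \cite{newman}. Siu et al.\ \cite{srk} used this combination for the sigmoid in circuit lower bounds; see also \cite{lrww}.

\begin{lemma}[Rational activations]\label{lem:rational}
For even $k\ge2$ there is a map $\tilde\sigma:\R^q\to\R^q$ that is a polynomial map divided by an everywhere positive polynomial, both of degree at most $5k^3$, with the following properties. If $q=2$, then $\|\tilde\sigma-\sigma\|\le6\cdot2^{-k}$ everywhere. If $q=1$, this estimate holds on $[-2^k,2^k]$, and $|\tilde\sigma|\le1$ everywhere.
\end{lemma}

\begin{proof}
Let $Y(x)=\sum_{j<2k}x^j/j!$. For $x\ge0$ we have $e^x-Y(x)\le x^ke^xk!/(2k)!$ and $Y(x)\ge x^k(1+x)/(k+1)!$. Consequently
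\[
0\le(1+x)\big(1/Y(x)-e^{-x}\big)\le\frac{k!\,(k+1)!}{(2k)!}\le2^{1-k}.
\]
Thus $t(r)=(Y(2r)-1)/(Y(2r)+1)$ satisfies, for $r\ge0$,
\begin{equation}\label{eq:taylor}
0\le t(r)\le\tanh r,\qquad\max\{1,r\}(\tanh r-t(r))\le4\cdot2^{-k}.
\end{equation}

Write $U(x)=\prod_{j=-k}^k(x+2^j)^k=U_0(x)+xU_1(x)$, where $U_0,U_1$ are even polynomials, positive on $\R$. Put $S(x)=xU_1(x)/U_0(x)$ and $a(x)=U_0(x)/U_1(x)$. For $r>0$,
\[
S(r)=\frac{1-\pi(r)}{1+\pi(r)},\qquad\pi(r)=\prod_{j=-k}^k\Big(\frac{r-2^j}{r+2^j}\Big)^k\in[0,1),\qquad a(r)=\frac r{S(r)}\ge r.
\]
We claim that $\max\{1,r\}(\tanh a(r)-\tanh r)\le2^{-k}$.
\begin{itemize}
\item If $r<2^{-k}$, then $\pi(r)\le(2^{-k}-r)/(2^{-k}+r)$, so $a(r)\le2^{-k}$.
\item If $2^{-k}\le r\le2^k$, then $\pi(r)\le3^{-k}$. Hence $1-S(r)\le2^{-k}$ and $a(r)-r\le2^{-k}r$. Now use $\cosh^2r\ge\max\{r,r^2\}$.
\item If $r>2^k$, then $r(1-\tanh r)\le2re^{-2r}\le1/r$.
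\end{itemize}
The claim and \eqref{eq:taylor} give $\max\{1,r\}|\tanh r-t(a(r))|\le5\cdot2^{-k}$.

For $q=2$, take $\tilde\sigma(u)=u\,t(a(\|u\|))$. For $q=1$, take $\tilde\sigma(u)=S(u)\,t(a(u))$. The latter is odd and bounded by $1$, and on $[0,2^{-k}]$ both it and $\tanh$ lie in $[0,2^{-k}]$. The error estimates follow. Finally, $t\circ a$ is a ratio of even polynomials of degree at most $(2k-1)k(2k+1)$ with positive denominator. So $\tilde\sigma$ is rational in $u$, of degree at most $2k^2(2k+1)\le5k^3$.
\end{proof}

\begin{lemma}[$L^2$ cover]\label{lem:l2}
For every probability measure $\mu$ on tuples and $0<\varepsilon\le1$,
\[
\ln\cN(\cF_\lambda,\varepsilon,L^2(\mu))\lesssim P(\Gamma_\lambda+\ln(1/\varepsilon)).
\]
\end{lemma}

\begin{proof}
It suffices to treat radius $4\varepsilon$ with $\varepsilon\le1/4$, and to ignore the single function $1-\chi$. Let $k$ be the least even integer with $2^k\ge12\sqrt d\,e^{2\lambda}/\varepsilon$. Let $\tilde\ell_\theta$ be the loss obtained by replacing $\sigma$ with $\tilde\sigma$.

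Take $\theta\in\Theta_\lambda$ and $\chi(z)=1$. If $q=1$, the new preactivations are at most $2e^{2\lambda}$ in absolute value in the first layer, and at most $\sqrt{d+1}\,e^\lambda$ afterwards. So Lemma~\ref{lem:rational} applies to them. For either $q$, each hidden layer adds an error of at most $6\sqrt d\,2^{-k}$. The output changes by at most $6\sqrt d\,2^{-k}sK^s\prod_lB_l\le\varepsilon\sqrt C/2$, and hence $|\tilde\ell_\theta(z)-\ell_\theta(z)|\le\varepsilon$.

For a fixed input, write all channels of layer $l$ over one positive denominator. Let $\delta_l$ bound the degrees in $\theta$ of the numerators and the denominator. We can take $\delta_0=0$ and $\delta_l=5dk^3(\delta_{l-1}+1)$. The output therefore has degree at most $\Delta=(5dk^3+1)^s$. For $t<1$, the condition $\tilde\ell_\theta(z)>t$ is thus a polynomial inequality of degree at most $2N\Delta+2\le3N\Delta$.

Fix $v$ tuples, and apply Lemma~\ref{lem:warren} with the thresholds $\varepsilon,2\varepsilon,\ldots$ below $1$. This partitions $\Theta_\lambda$ into at most
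\begin{equation}\label{eq:cells}
\big(12eN\Delta(1+v/(\varepsilon P))\big)^P
\end{equation}
classes, within each of which $\chi\ell_\theta$ varies by at most $3\varepsilon$ at every one of the tuples.

We finish by Dudley's sampling argument \cite{dudley}. Take $J\ge2$ functions $\chi\ell_\theta$ at pairwise $L^2(\mu)$ distance greater than $4\varepsilon$. Each pair differs by more than $3\varepsilon$ on a set of measure at least $7\varepsilon^2$. By a union bound, $v=\lceil\varepsilon^{-2}\ln J\rceil$ independent tuples separate all pairs in this way with positive probability. So $J$ is at most \eqref{eq:cells}, and $x=(\ln J)/P$ satisfies
\[
x\le\ln(36eN\Delta/\varepsilon^3)+\ln(1+x).
\]
Since $\ln(1+x)\le1+x/2$, we get $x\lesssim\ln(N\Delta/\varepsilon)$. Put $u=\ln(1/\varepsilon)$. Then $k\lesssim d\lambda(1+u)$ and $s\ln(1+u)\le s\ln s+u$, so $\ln\Delta\lesssim s\ln(2ds\lambda)+u$. A maximal separated set is a cover, which completes the proof.
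\end{proof}

\subsection{Generalization gap}
The next lemma applies to any class of functions. Part (a) is ordinary martingale chaining. Part (c) uses sequential symmetrization \cite{rst} and the rejection sampling coupling of \cite{hrs,block}. Chaining in a truncated metric then avoids a factor $\ln m$.

\begin{lemma}\label{lem:process}
Let $\cF$ be a class of $[0,1]$-valued functions, and let $V\ge1$, $\gamma\ge1/2$ and $p\ge2$. The bound
\[
\Big\|\sup_{f\in\cF}|\gap(f)|\Big\|_p\lesssim\sqrt{(V\gamma'+p)/m}
\]
holds in each of the following cases:
\begin{enumerate}
\item[(a)] with $\gamma'=\gamma$, if $\ln\cN(\cF,\varepsilon,\|\cdot\|_\infty)\le V(\gamma+\ln(1/\varepsilon))$ for all $\varepsilon\le1$;
\item[(b)] with $\gamma'=E\gamma$, if that entropy bound holds in $L^2$ of every probability measure;
\item[(c)] with $\gamma'=\gamma+\ln\kappa$, under the hypothesis of (b), if the run has coverage $\kappa<\infty$.
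\end{enumerate}
\end{lemma}

\begin{proof}
Select one tuple $z_i$ from each rollout $i\le m$, independently and uniformly. In this proof, $\nu_i$ denotes the law attached to the epoch of rollout $i$. Put
\[
S(f)=\sum_{i=1}^m\Big(\int f\,d\nu_i-f(z_i)\Big).
\]
Then $m\gap(f)$ is the conditional expectation of $S(f)$ given the run. By Jensen's inequality, it suffices to show that $\|\sup_f|S(f)|\|_p\lesssim\sqrt{m(V\gamma'+p)}$. Given $(\nu_1,z_1,\dots,z_{i-1},\nu_i)$, the tuple $z_i$ has law $\nu_i$.

(a) By the Azuma--Hoeffding inequality, Lemma~\ref{lem:chain} applies with $\varrho(f,g)=\sqrt m\|f-g\|_\infty$ and $D=\sqrt m$.

(b) Let $U_e$ be the supremum over $f$ of the absolute contribution of epoch $e$ to $S(f)$. Given the past, that epoch supplies $M$ independent tuples. Symmetrization and Lemma~\ref{lem:chain} bound the conditional mean of $U_e$ by $c\sqrt{MV\gamma}$. By bounded differences, the deviation of $U_e$ from this mean has conditional moment generating function at most $e^{t^2M/8}$. The sum of the $E$ deviations therefore has $L^p$ norm at most $c\sqrt{mp}$. Hence $\|\sum_eU_e\|_p\lesssim\sqrt{mEV\gamma}+\sqrt{mp}$.

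(c) Only the joint law of $(\nu_i,z_i)_{i\le m}$ matters. We may therefore generate each $\nu_i$ from the earlier pairs and an auxiliary random variable. At step $i$, draw $x_i^+,x_i^-$ independently from $\nu_i$, and draw a uniform sign $\epsilon_i$. Set $z_i=x_i^{-\epsilon_i}$ and $z_i'=x_i^{\epsilon_i}$. The point $z_i'$ does not affect later steps, so it has law $\nu_i$ given all the pairs $(\nu_j,z_j)$. Since $f(z_i')-f(z_i)=\epsilon_i(f(x_i^+)-f(x_i^-))$, Jensen's inequality gives
\[
\Big\|\sup_f|S(f)|\Big\|_p\le\sum_{\pm}\Big\|\sup_f\Big|\sum_{i=1}^m\epsilon_if(x_i^\pm)\Big|\Big\|_p.
\]
The two terms are bounded in the same way, so consider the first.

Take independent proposals $X_1,X_2,\ldots$ from $\mu$ and independent uniform signs $\xi_1,\xi_2,\ldots$. At step $i$, examine the unused proposals in order, and accept $X_j$ with probability $\kappa^{-1}(d\nu_i/d\mu)(X_j)$. At the first acceptance, set $(x_i^+,\epsilon_i)=(X_j,\xi_j)$. This gives the required law. Each proposal is accepted with conditional probability $1/\kappa$. By the Chernoff bound, more than $v=\lceil2\kappa m\rceil$ proposals are needed with probability at most $e^{-m/4}$. That event contributes at most $me^{-m/(4p)}\lesssim\sqrt{mp}$ to the $L^p$ norm.

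Outside that event, the sum equals $Y_f=\sum_{j\le v}a_j\xi_jf(X_j)$, where $a_j$ indicates that $X_j$ is one of the $m$ accepted proposals. Condition on the proposals and on all auxiliary variables, leaving only the signs $\xi_j$ random. Then $a_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, and $\sum_ja_j\le m$. Thus $Y_f-Y_g$ is a martingale transform of the signs, and its squared coefficients sum to at most $\varrho(f,g)^2$, where
\[
\varrho(f,g)=\min\Big\{\sqrt m,\ \Big(\sum_{j\le v}(f-g)(X_j)^2\Big)^{1/2}\Big\}.
\]
This pseudometric does not depend on the signs. The usual exponential supermartingale gives the tail bounds of Lemma~\ref{lem:chain} with $D=\sqrt m$. Since $v\le3\kappa m$,
\[
\Big\|\sup_f|Y_f|\Big\|_p\lesssim\int_0^{\sqrt m}\sqrt{V\big(\gamma+\ln(\sqrt v/\varepsilon)\big)}\,d\varepsilon+\sqrt{mp}\lesssim\sqrt{m\big(V(\gamma+\ln\kappa)+p\big)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
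Apply Lemma~\ref{lem:process} to $\cF_\lambda$ with $V=cP$, using Lemmas~\ref{lem:sup} and \ref{lem:l2}. Take $p=2+\ln(\lambda^2/\delta)$, and note that $\ln\lambda\le\min\{\lambda,\Gamma_\lambda\}$. By Markov's inequality, outside an event of probability $e^{-p}\le\delta/(2\lambda^2)$,
\[
\sup_{f\in\cF_\lambda}|\gap(f)|\lesssim\sqrt{\frac{P\min\{\lambda,E\Gamma_\lambda,\Gamma_\lambda+\ln\kappa\}+\ln(1/\delta)}m}.
\]
With probability at least $1-\delta$, this holds for all integers $\lambda\ge1$.

Given $\theta$, take $\lambda=\lceil\Lambda(\theta)\rceil\le2\Lambda(\theta)$. Then $\theta\in\Theta_\lambda$, and $\chi=1$ on every recorded tuple. It follows that $0\le\gap((1-\chi)\ell_\theta)\le\gap(1-\chi)$. Hence $|\gap(\ell_\theta)|\le2\sup_{f\in\cF_\lambda}|\gap(f)|$.
\end{proof}

\subsection{Lower bound}
Assume the hypotheses of Theorem~\ref{thm:lower}. We store order $P$ real numbers in the weights. In each round of training, the inputs select a small interval around each number and expose a new block of its digits. The controller can then fit fresh noise without disturbing its fit to earlier rounds.

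Reading digits from weights is the bit extraction method of \cite{bmm,bhlm}, and the simulation of arithmetic by sigmoidal units appears in \cite{ks}. Here the magnification must be chosen by the input, and the digits must be recovered although no operation is exact and the weights are bounded.

\subsubsection{Scalar networks and gates}
A \emph{scalar network} has $n-1$ real inputs, $s$ hidden layers of $d-1$ units with biases, and one real output. Its activation is $\phi(z)=\tanh z$ if $q=1$, and $\phi(z)=z\tanh|z|$ if $q=2$. A controller can compute any scalar network in its first output coordinate. This is clear for $q=1$. For $q=2$, put all input channels on the first coordinate axis and fix one of them to $1$. Reserve one unit with preactivation $1$ in each layer. These constant channels supply the biases, at the cost of a factor $\coth1<2$ in the corresponding weights.

\begin{definition}[Query tree]
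A query tree with address set $\cA$, $R$ rounds and $\omega$ bits consists of an input $X_*$ and inputs $X(\alpha,e,i,\eta)$, for $\alpha\in\cA$, $e\le R$, $i\le\omega$ and $\eta\in\{0,1\}^{(e-1)\times\omega}$. All have norm at most $3$, including the constant channel. A scalar network $f$ \emph{fits} an array $y\in\{0,1\}^{\cA\times R\times\omega}$ if
\[
|f(X_*)|\le\tfrac1{40},\qquad\big|f\big(X(\alpha,e,i,y_{\alpha,<e})\big)-y_{\alpha,e,i}\big|\le\tfrac1{40}\quad\text{for all }\alpha,e,i.
\]
\end{definition}

Define
\[
g(z)=\frac{\phi(z+2)-2\phi(z)+\phi(z-2)}{2\phi'(2)-2\phi'(0)},\qquad G_\varepsilon(y,z)=\frac{g(\varepsilon y+z/\varepsilon)}\varepsilon.
\]
For both activations the denominator is nonzero, $\phi$ is odd, and $\phi'$ is bounded and Lipschitz. Moreover $\phi$ differs from an affine function by $O(e^{-|z|})$ at each end of the line. Hence $g$ is Lipschitz and continuously differentiable, $|g(z)-z|\lesssim z^2$, and $|g(z)|\lesssim e^{-|z|}$.

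We call $G_\varepsilon$ a \emph{gate}. If $y$ and $z$ are affine functions of one layer, then $G_\varepsilon(y,z)$ is a linear function of three units of the next layer.

\begin{lemma}\label{lem:gate}
Let $Q$ exceed a sufficiently large absolute constant, and let $\varepsilon\le Q^{-20}$. If $|y|\le Q$ and $|z-z_0|\le\varepsilon^3$ for an integer $z_0$, then
\[
|G_\varepsilon(y,z)-y\one[z_0=0]|\le Q^3\varepsilon.
\]
\end{lemma}

\begin{proof}
If $z_0=0$, the argument of $g$ is $\varepsilon(y+z/\varepsilon^2)$, so the error is at most $\varepsilon+c\varepsilon(Q+1)^2$. Otherwise the argument has absolute value at least $1/(2\varepsilon)$, so the error is at most $ce^{-1/(2\varepsilon)}/\varepsilon\lesssim\varepsilon$.
\end{proof}

In particular, a \emph{copy gate} $G_\varepsilon(y,0)$ carries $y$ through a layer. Below, $h\ge4$ is the largest power of two not exceeding $d/16$, and $Q_0$ is a sufficiently large absolute constant. Each layer will use at most $3(2h+8)\le d-1$ units.

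\subsubsection{Query trees}

\begin{lemma}[Shallow controllers]\label{lem:shallow}
Let $s\le5$ and $R\ge1$. There is a query tree with $|\cA|\gtrsim P$ and $\omega=1$ such that every array is fitted by a network with weights of magnitude at most $(2^Rd)^c$.
\end{lemma}

\begin{proof}
Fix $z_0$ with $g(z_0)\ne0$, and put $\psi(z)=g(z+z_0)/g(z_0)$. Then $\psi$ is Lipschitz, $\psi(0)=1$, and $|\psi(z)|\lesssim e^{-|z|}$. The addresses are pairs $(p,j)$ of positive integers with $j\le h$, where $p\le n-2$ if $s=1$ and $p\le h$ otherwise. Thus $|\cA|\gtrsim P$. For a large absolute constant $A$, set
\[
w_{p,j}=j+\sum_{e=1}^Ry_{p,j,e}A^{-2e}.
\]
The query for $(p,j)$ in round $e$ specifies $p$, a gain $a=A^{2e+1}$, and a center
\[
x=j+\sum_{e'<e}y_{p,j,e'}A^{-2e'}+A^{-2e}.
\]
Suppose that each $z_{j'}$ is within $1/A$ of $a(w_{p,j'}-x)$. Then $z_j$ is within $3/A$ of $A(y_{p,j,e}-1)$, while $|z_{j'}|\ge A|j-j'|$ for $j'\ne j$. Hence
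\[
\sum_{j'=1}^h\psi(z_{j'})=y_{p,j,e}+O(1/A).
\]
For $X_*$, take $p=1$, $a=A^3$ and $x=0$; the sum is then $O(1/A)$. Choose $A$ so that these errors are at most $1/80$.

It remains to compute the $z_{j'}$. Let $Q=Q_0dA^{2R+1}$. If $s=1$, the input is $((a\one[p=p'])_{p'},ax)/Q$, and $a(w_{p,j'}-x)$ is a linear function of it. If $s\ge2$, the input is $(p,a,ax)/Q$. With $\varepsilon=Q^{-20}$, use
\[
z_{j'}=\sum_{p'=1}^hw_{p',j'}G_\varepsilon(a,p-p')-G_\varepsilon(ax,0).
\]
By Lemma~\ref{lem:gate}, its error is at most $(h(h+1)+1)Q^{-17}\le1/A$. Copy the sum through any remaining layers, which adds an error of at most $3Q^{-17}$. All weights are at most $Q^c$.
\end{proof}

\begin{lemma}[Deep controllers]\label{lem:deep}
Let $s\ge6$ and $R\ge1$. There is a query tree with $|\cA|\gtrsim P$ and $\omega\gtrsim s\ln d$ such that every array is fitted by a network with weights of magnitude at most $d^{cR}$.
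\end{lemma}

\begin{proof}
Put $r=\lfloor s/3\rfloor-1\ge s/8$, $\cA=\{1,\dots,rh\}\times\{1,\dots,h\}$ and $\omega=r\log_2h$. We identify $\omega$ bits with a string $\mathbf k=(k_1,\dots,k_r)$ of digits in $\{0,\dots,h-1\}$. Let
\[
Q=Q_0d^2,\qquad\varepsilon_t=Q^{-20\cdot4^t}\quad(t=0,1,2,3).
\]
Then $Q^{20}\varepsilon_{t+1}\le\varepsilon_t^3$. A gate of \emph{level} $t$ means $G_{\varepsilon_t}$.

A query has six coordinates, which are divided by $Q$ to form the input. They are an address $\alpha=(p,j)$, a digit position $\tau$, a bit position $i$, and two reals $x_0,u_0\in[-2,2]$. Each is carried through the network by its own chain of level-3 copy gates, with total error at most $Q^4\varepsilon_3$. The four integers are therefore accurate enough to be used in the second argument of any gate of level at most $2$.

Let $x,u$ be the carried values of $x_0,u_0$ at layer $r+1$. By the intermediate value theorem, we can give $x$ and $u$ any prescribed values in $[-1,1]$ \emph{exactly}. The required inputs do not depend on the array being fitted.

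\medskip\noindent\textbf{Step 1: storage (layers $1$ to $r+1$).}
Let $w\in[-2,2]^{\cA}$. Split $\{1,\dots,rh\}$ into $r$ blocks of size $h$. For $p'$ in block $l$, layer $l$ computes $I_{p'}=G_{\varepsilon_2}(1,p-p')$. Layer $l+1$ computes
\[
G_{\varepsilon_1}\Big(\sum_{p'\text{ in block }l}w_{p',j'}I_{p'},\ j-j'\Big),\qquad j'=1,\dots,h.
\]
Keep a running sum of these values with level-1 copy gates. The total $Y_\alpha(w)$ is a linear function of layer $r+1$. It depends on the query only through $\alpha$, and it is continuous in $w$. By Lemma~\ref{lem:gate}, $|Y_\alpha(w)-w_\alpha|\le1$.

For any $y^*\in[-1,1]^{\cA}$, the map $w\mapsto w-Y(w)+y^*$ sends $[-2,2]^{\cA}$ into itself. Brouwer's fixed point theorem gives $w$ with $Y(w)=y^*$. Thus any such $y^*$ can be stored exactly.

\medskip\noindent\textbf{Step 2: magnification (layers $r+2$ to $2r+2$).}
Fix $z_0>0$ with $\phi''(z_0)\ne0$. Choose an absolute constant $0<\rho<\min\{1,z_0/2\}$ such that $\phi''/\phi''(z_0)\in[\frac12,2]$ on $[z_0-2\rho,z_0+2\rho]$ and $g'\in[\frac12,2]$ on $[-\rho,\rho]$. Put
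\[
\Pi(t,u)=\frac{\phi(z_0+t+u)-\phi(z_0+t)-\phi(z_0+u)+\phi(z_0)}{\phi''(z_0)}.
\]
Then $\Pi(0,u)=0$, and $\partial_t\Pi\in[u/2,2u]$ when $|t|\le\rho$ and $0<u\le\rho$. Layer $r+2$ computes $\Pi(Y_\alpha-x,u)$. Each of the next $r$ layers applies $t\mapsto Ag(t)$, where $A=Q^{165R}$. Call the result $t_1$.

In round $e$ we use $u=a_e/A^r$, where $a_e=Q^{164re}$. Note that $u\le1/Q\le\rho$. The map $Ag$ has an inverse branch from $[-h,h]$ into $[-\rho,\rho]$ that fixes $0$ and has derivative in $[1/(2A),2/A]$. The $r$-th iterate of this branch is bounded by $h(2/A)^r\le u\rho/2$, so we can follow it by the inverse of $\Pi(\cdot,u)$. This gives an increasing map $\zeta_e$ on $[-h,h]$ such that
\begin{equation}\label{eq:zoom}
\zeta_e(0)=0,\qquad\frac{2^{-r-1}}{a_e}\le\zeta_e'\le\frac{2^{r+1}}{a_e},\qquad Y_\alpha=x+\zeta_e(t)\ \Longrightarrow\ t_1=t.
\end{equation}

\medskip\noindent\textbf{Step 3: decoding (layers $2r+3$ to $3r+3$).}
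Let $F(t)=\sum_{k=0}^{h-1}G_{\varepsilon_1}(0,t-k)$. Its Lipschitz constant is at most $ch\varepsilon_1^{-2}\le Q^{161}$. For a digit $k$ and $|\xi|\le h+1$,
\[
F(k+\varepsilon_1^2\xi)=\sum_{k'=0}^{h-1}G_{\varepsilon_1}(\xi,k-k'),
\]
which is within $1$ of $\xi$ by Lemma~\ref{lem:gate}. Hence $F([k-\varepsilon_1,k+\varepsilon_1])\supseteq[-h,h]$.

If a continuous image of a compact interval contains a second compact interval, then some compact subinterval is mapped exactly onto the second. Apply this $r$ times, starting from the last digit. For each string $\mathbf k$ we obtain a compact interval $J_{\mathbf k}\subset[-h,h]$ with $F^r(J_{\mathbf k})=[-h,h]$ and
\[
|F^{l-1}(t)-k_l|\le\varepsilon_1\qquad(t\in J_{\mathbf k},\ 1\le l\le r).
\]
The Lipschitz bound gives $|J_{\mathbf k}|\ge Q^{-161r}$.

Suppose that $t_1\in J_{\mathbf k}$. For $1\le l\le r$, layer $2r+2+l$ computes $t_{l+1}=F(t_l)$ and $G_{\varepsilon_1}(t_l,\tau-l)$. Keep a running sum $v$ of the latter values with level-1 copy gates. At the end, $|v-k_\tau|\le Q^4\varepsilon_1$. Layer $3r+2$ also computes $I'_{i'}=G_{\varepsilon_2}(1,i-i')$ for $1\le i'\le\log_2h$. Layer $3r+3$ computes
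\[
\sum_{k=0}^{h-1}G_{\varepsilon_0}\Big(1,\ v-k-h\sum_{i':\,\bit_{i'}(k)=0}I'_{i'}\Big).
\]
The second argument is within $Q^5\varepsilon_1\le\varepsilon_0^3$ of the integer $k_\tau-k-h\one[\bit_i(k)=0]$. That integer vanishes exactly when $k=k_\tau$ and $\bit_i(k)=1$. Copy the sum through the remaining layers, of which there are at most two. The output is within $1/40$ of $\bit_i(k_\tau)$.

\medskip\noindent\textbf{Step 4: the tree.}
Fix an address $\alpha$, with strings $\mathbf k_1,\dots,\mathbf k_R$. Put $D_0=[-1,1]$ and $a_0=1$. In round $e$, let $x$ be the midpoint of $D_{e-1}$, and set
\[
D_e=x+\zeta_e(J_{\mathbf k_e}).
\]
The queries of round $e$ use this $x$, the value $u$ from Step 2, and all $\omega$ pairs $(\tau,i)$. They depend only on the earlier strings at $\alpha$, as required.

By \eqref{eq:zoom}, $|D_e|\ge Q^{-162r}/a_e$, and this also holds for $e=0$. Every point of $D_e$ is within
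\[
\frac{2^{r+1}h}{a_e}\le\frac{Q^{-163r}}{a_{e-1}}\le\frac{|D_{e-1}|}2
\]
of $x$, so $D_e\subseteq D_{e-1}$. Use Step 1 to store a point $y^*_\alpha\in D_R$ at every address. In round $e$, \eqref{eq:zoom} gives $t_1\in J_{\mathbf k_e}$, and Step 3 returns the requested bit.

For $X_*$, take a first-round query and change $\tau$ to $0$. Then $|v|\le Q^4\varepsilon_1$, and the output is within $1/40$ of $\bit_i(0)=0$. Every weight is at most $AQ^c\le d^{cR}$.
\end{proof}

\subsubsection{From query trees to DAgger}
The last step follows the tree by majority votes over blocks of noisy labels, as in the online lower bound of Ben-David et al.\ \cite{bps}. We must also arrange that the controller's own actions drive the process.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Lemma~\ref{lem:shallow} if $s\le5$, and Lemma~\ref{lem:deep} otherwise. For a small absolute constant $c_2>0$, let $R_0=\lfloor c_2\ln B\rfloor$ in the first case and $R_0=\lfloor c_2\ln B/\ln d\rfloor$ in the second. If $c_1$ is large enough, then $R_0\ge1$, and for $R\le R_0$ the weights in these lemmas are at most $\sqrt B$. Take
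\[
R=\min\Big\{E,\ R_0,\ 1+\Big\lfloor\frac{\log_2\kappa}{2\omega}\Big\rfloor\Big\}.
\]
Call a pair $(\alpha,i)$ with $i\le\omega$ a \emph{slot}. The number of slots is $J=|\cA|\omega$, and
\begin{equation}\label{eq:count}
RJ\gtrsim P\min\{s\ln B,\ E\gamma,\ \gamma+\ln\kappa\}.
\end{equation}
Split the epochs into $R$ consecutive \emph{phases}, where phase $e$ has $m_e\ge m/(2R)$ rollouts. For $t\in\{0,1\}$, let $z(X,t)$ be the tuple in which every agent has input $X$ and expert acceleration $(2\sqrt C\,t,0)$. Put $z_*=z(X_*,0)$.

\medskip\noindent\textbf{The process.}
Every rollout starts at $z_*$. With probability $1/2$ it stays there. Otherwise, in phase $e$, it draws a uniform slot $(\alpha,i)$ and a uniform label $t$, and spends its other $T-1$ steps at $z(X(\alpha,e,i,y_{\alpha,<e}),t)$. Here $y_{\alpha,e,i}$ is the majority label seen so far at that slot in phase $e$, with ties and empty counts resolved as $0$.

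The inputs along a path of the tree are distinct. Indeed, given two queries, the bit of the later one (or of either one, within a round) can be changed without changing either input. They differ from $X_*$ for the same reason. So the dataset determines $y$, and its size determines the phase.

Initially and after each epoch, the training rule takes a network fitting the current array $y$. It adds an offset in $[0,1/40]$ to the output, multiplies the output by $2\sqrt C$, and sets $b=0$. The weight matrices have norm at most $B$ when $c_1$ is large. This proves (ii).

Only finitely many datasets can occur. Choose their offsets so that the corresponding controllers have distinct nonzero outputs at $X_*$. The following environment then realizes the process. Its initial state contains a hidden uniform slot and label, and displays $z_*$. If the first action is one of these outputs, it identifies the dataset, and the state moves to the tuple prescribed above. After any other first action, including the expert's action $0$, the state displays $z_*$. In both cases the new state is absorbing.

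\medskip\noindent\textbf{Coverage.}
For each slot, the number of possible pairs $(e,\eta)$ is $\sum_{e\le R}2^{(e-1)\omega}\le4^{(R-1)\omega}\le\kappa$. Let $\mu'$ be the law of the tuple obtained by choosing the slot, the pair $(e,\eta)$ and the label uniformly. With $\pi=(1-1/T)/2$, the measure $\mu=(1-\pi)\delta_{z_*}+\pi\mu'$ witnesses coverage $\kappa$. This proves (i).

\medskip\noindent\textbf{The gap.}
The outcome $o$ of a rollout is either $*$, with probability $1/2$, or a slot--label pair $(j,t)$, each with probability $1/(4J)$. Let $n_{e,o}$ count the outcomes in phase $e$, and let $\ell_{e,o}$ be the loss of $\hat\theta$ on the corresponding tuple. Then
\[
m\gap(\ell_{\hat\theta})=\Big(1-\frac1T\Big)\sum_{e=1}^R\sum_o(\E n_{e,o}-n_{e,o})\,\ell_{e,o}.
\]
The loss is $1$ if the label disagrees with the final array $y$. At all other outcomes it is at most $1/100$.

Fix a phase, drop its index, and put $v=m_e/(2J)$. First replace the small losses by $0$. The inner sum becomes $\sum_j(v/2-\min\{n_{j,0},n_{j,1}\})$. Its expectation is $\frac12\sum_j\E|d_j|$, where $d_j=n_{j,1}-n_{j,0}$. We have $\E d_j^2=v$ and $\E d_j^4\le v+3v^2$, so H\"older's inequality gives
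\[
\E|d_j|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\tfrac12\min\{v,\sqrt v\}.
\]
Next, $\E|n_{j,t}-\E n_{j,t}|\le\min\{v,\sqrt v\}$, and the deviation of $n_*$ is minus the sum of the other deviations. Restoring the small losses therefore changes the expectation by at most $\frac4{100}J\min\{v,\sqrt v\}$. So each inner sum has expectation at least $\frac15J\min\{v,\sqrt v\}$. Since $v\ge m/(4RJ)$ and $T\ge2$,
\[
\E\gap(\ell_{\hat\theta})\ge\tfrac1{40}\min\big\{1,\sqrt{RJ/m}\big\}.
\]
Together with \eqref{eq:count}, this proves (iii).
\end{proof}

\end{document}
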